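# A Logarithmic Law for the Irreducible Incompatibility of Perturbed Conditional Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The irreducible incompatibility $I$ of a conditional table is the smallest conditional Kullback–Leibler risk that any joint distribution attains against it. We ask how much of it can be caused by a few wrong entries or by finite precision. For $d$ binary variables under uniform evaluation, the table has $d2^{d-1}$ entries and $0\le I\le\log 2$. For $t\le 2^d/d$, we prove that changing $t$ entries moves $I$ by at most $(\log t+6)/d$. Conversely, changing $t$ entries of an exactly compatible table can raise $I$ to $(\log t-O(\log\log 3t))/d$. An exponentially small fraction of errors can therefore produce nearly maximal incompatibility. The upper bound uses edge isoperimetry, and the lower bound uses a high-entropy circulation on the Klee–Minty cube. We deduce matching bounds for probability clipping, fixed-point rounding, and bounded-logit students. With $2^{o(d)}$ adaptive exact queries, no estimator of $I$ is asymptotically better in the worst case than a constant guess. Clipping can create constant incompatibility even when the teacher is a finite-range pairwise model.

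**Keywords:** probabilistic coherence; incompatible conditionals; stability; query complexity; Klee–Minty cube

## 1. Introduction

Conditional probabilities reported by a model are rounded, clipped away from zero, and sometimes wrong. One would expect small defects to leave a coherent model nearly coherent. Consider, however, $d$ signs, each predicted to equal the product of the later ones. These predictions are a limit of the conditionals of positive joints. Now clip every probability to $[10^{-9},1-10^{-9}]$. We show that, as $d$ grows, no joint fits the clipped table appreciably better than the uniform distribution does.

Measuring incompatibility by Kullback–Leibler (KL) divergence is classical [2]. Wu, Zhou, Zhou and Lyu [1] split the conditional-KL risk of a coherent student into irreducible incompatibility, class approximation, and finite-query excess. They characterize the third term for a bounded pairwise class. The first term involves no student class and no learner, so it is the natural measure of how incoherent a black box is. We ask how sensitive it is to the table, and whether finite access can determine it.

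**Contributions**

1. *A logarithmic law.* The largest incompatibility that $t$ wrong entries can create is $(1+o(1))(\log t)/d$ as $t\to\infty$, uniformly over $d$ with $t\le2^d/d$. The same expression is the modulus of continuity of $I$ over all tables.
2. *Precision and query consequences.* We determine the worst-case effects of clipping, rounding, and bounding the student's logits, each within $O((\log d)/d)$. We also prove an exponential adaptive query lower bound for distinguishing exact compatibility from nearly maximal incompatibility.
3. *A pairwise instance.* Clipping the conditionals of an explicit Ising chain at level $\delta$ creates incompatibility at least $1/8-2\log(1/\delta)/d$.

Section 2 reviews the closest results, and Section 3 fixes the definitions. Section 4 states the law and its consequences. Section 5 treats pairwise teachers, and Section 6 discusses scope. Complete proofs are in Appendices A–C.

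## 2. Related Work

The closest work concerns deciding compatibility and the stability of entropy optimization. Table 1 summarizes the differences. We know of no earlier sharp bound on the sensitivity of $I$.

**Compatibility and its testing.** Arnold and Gokhale [2] study most nearly compatible joints. Torroba Hennigen and Kim [3] fit joints to masked-language-model conditionals, and Sana et al. [4] diagnose such conditionals on random rectangles. Emerson [5] proves that exact compatibility of succinct conditionals is co-NP-complete, and PSPACE-complete when zeros are allowed. That paper also uses exponentially long chains to force doubly exponentially small joint probabilities.

A binary full-conditional table is a paired-comparison model on the hypercube, and compatibility is the Bradley–Terry condition. On the complete graph, Georgakopoulos and Tyros [6] test this condition in $L_1$ distance with constantly many queries. For zero–one tables, $I=0$ means that an orientation is acyclic. Babichenko, Dobzinski and Nisan [7] prove exponential communication bounds for the related exact problem of recognizing ordinal potential games. Czumaj, Peng and Wang [8] prove near-linear lower bounds for testing acyclicity of bounded-degree digraphs in edit distance. Our hard tables are exponentially close to compatible in both normalized $L_1$ and edit distance.

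**Stability of entropy programs.** Straszak and Vishnoi [9] prove stability of maximum-entropy distributions by truncating dual solutions. Their bounds are polynomial in the number of dual variables, which here is $2^d$. Our upper bound is also a dual truncation. The edge-isoperimetric inequality [10] lets us truncate far below that scale, at a cost that we show to be optimal to leading order.

**Origins of the constructions.** The base orientation is that of Klee and Minty [11]. The query argument is the standard block-sensitivity argument [12]. Geometrically decreasing weights that impose a direction on a symmetric network are familiar from exponential transients in Hopfield-type models [13]. The new ingredients are the circulations and their entropy bounds.

*Table 1. Closest results in their own settings.*

| Work | Target | Distinction |
|---|---|---|
| Wu et al. [1] | Excess risk over a bounded pairwise class | Does not estimate the irreducible term |
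| Emerson [5]; Babichenko et al. [7] | Exact compatibility; exact ordinal potentials | No gap in $I$ |
| Georgakopoulos–Tyros [6]; Czumaj et al. [8] | Testing in $L_1$ or edit distance | Other graphs and distances |
| Straszak–Vishnoi [9] | General maximum-entropy stability | Bounds polynomial in $2^d$ here |
| This work | Irreducible conditional KL | Matching modulus of continuity; exponential query bound |

## 3. Problem Formulation

We use the binary setting of [1], with $d\ge4$. A key $z=(j,x_{-j})$ names a target $X_j$ and a context in $\{-1,+1\}^{d-1}$. There are $N=d2^{d-1}$ keys. A table $p$ assigns to each key a probability $p(z)\in[0,1]$ for $X_j=+1$. For a strictly positive joint $q$, put

$$
R(q;p)=\frac1N\sum_{z=(j,x_{-j})}D_{\rm KL}\big(\operatorname{Ber}(p(z))\,\|\,q_j(\cdot\mid x_{-j})\big),
\qquad I(p)=\inf_qR(q;p).
$$

The uniform joint shows that $0\le I(p)\le\log2$. We call $p$ *compatible* if it is the conditional table of a strictly positive joint.

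The two main quantities are

$$
\begin{aligned}
\Lambda_d(t)&=\sup\{I(p):p\text{ differs from a compatible table in at most }t\text{ entries}\},\\
\omega_d(t)&=\sup\Big\{|I(p)-I(p')|:\sum_z|p(z)-p'(z)|\le t\Big\}.
\end{aligned}
$$

By definition, $\Lambda_d(t)\le\omega_d(t)$.

**Notation.** Logarithms are natural unless a base is shown, and $h$ is binary entropy. All unspecified constants are absolute. We write $[p]_\delta$ for the entrywise clipping of $p$ to $[\delta,1-\delta]$, and set

$$
\lambda_d(K)=\Big(\log2-\frac{\log K}{d}\Big)_+,\qquad \varepsilon_d=\frac{\log d}{d}.
$$

**Query protocol.** A query returns one exact entry of a fixed table. Algorithms may be randomized and adaptive. For a budget of $B\ge1$ queries, the minimax error for estimating $I$ is

$$
\mathfrak E_B(d)=\inf_{\widehat I}\sup_p\mathbb E|\widehat I-I(p)|.
$$

## 4. Stability Characterization

How far can $t$ entries move an average over $N$ keys? The answer depends on $\log t/\log N$ rather than on $t/N$.

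### 4.1. The logarithmic law

**Theorem 1 (Logarithmic law).** *There is a constant $C$ such that, for all $d\ge4$ and $1\le t\le2^d/d$,*

$$
\log t-C\log\log(3t)\ \le\ d\,\Lambda_d(t)\ \le\ d\,\omega_d(t)\ \le\ \log t+6.
$$

*For each $d$, one explicit compatible table gives the lower bound for every $t$, and all altered keys have target $X_d$.*

Thus $2^{\alpha d}$ wrong entries can create a fraction $\alpha-o(1)$ of the maximum possible incompatibility, and no more than $\alpha+o(1)$. At $t=2^d/d$ the lower bound is already $\log2-O(\varepsilon_d)$, so the stated range covers the whole transition. In that example, $d-1$ of the $d$ conditionals are still exactly those of a positive joint.

### 4.2. Why a few entries can affect the whole table

Keys are edges of the cube, and a zero–one table orients each edge toward its predicted endpoint. If the orientation is acyclic, a joint that increases steeply along it has almost no risk. In contrast, every circulation along the orientation with values in $[0,1]$ gives a lower bound on $I$, namely its mean binary entropy. The question is therefore how much circulation $t$ reversed edges can support.

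Edge isoperimetry limits it to about $\log_2t$ edges per vertex. To attain this limit, we partition the cube into subcubes with about $t$ vertices. Each carries an acyclic flow that is close to $1/2$ on nearly every edge and is almost conserved. The Klee–Minty order arranges all these subcubes in one chain, in which consecutive imbalances cancel. Reversing the matching between the two end subcubes closes the chain.

### 4.3. Clipping, rounding, and bounded students

Let $\mathcal S_L$ be the class of all joints whose full-conditional logits lie in $[-L,L]$. Its approximation term is $A_L(p)=\inf_{q\in\mathcal S_L}R(q;p)-I(p)$.

**Theorem 2 (Precision laws).**

*(a) For $0<\delta\le1/2$,*

$$
\sup_{p\ \mathrm{compatible}}I([p]_\delta)=\lambda_d(1/\delta)-h(\delta)+O(\varepsilon_d).
$$

*(b) Suppose an estimator sees the entire table rounded to the nearest multiples of $2^{-b}$, for an integer $b\ge0$. Its minimax expected absolute error for $I$ is*

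$$
\tfrac12(1-b/d)_+\log2+O(\varepsilon_d).
$$

*(c) For $L\ge1$, we have $\sup_pA_L(p)=\lambda_d(L)+O(\varepsilon_d)$.*

By (b), determining $I$ with vanishing worst-case error requires $(1-o(1))d$ bits per entry, and this many suffice. By (c), a student class can approach the irreducible term for every table only if it permits logits of size $2^{(1-o(1))d}$, whatever its architecture or interaction order.

### 4.4. Finite-query consequences

For $0<\alpha<1$, consider testing $p=p_0$ against $I(p)\ge\alpha\log2$, where the compatible table $p_0$ is known in advance. Let $T_d(\alpha)$ be the least positive budget that achieves error probability at most $1/3$ for every $p_0$.

**Theorem 3 (Query complexity).**

*(a) For every $B\ge1$,*

$$
\tfrac12\lambda_d(B)-O(\varepsilon_d)\le\mathfrak E_B(d)\le\tfrac12\log2.
$$

*In particular, $\mathfrak E_B(d)\to\frac12\log2$ whenever $B=2^{o(d)}$.*

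*(b) There is a constant $C$ such that*

$$
d^{-C}\,2^{(1-\alpha)d}\le T_d(\alpha)\le Cd^2\,2^{(1-\alpha)d}.
$$

*The upper bound in (b) uses only independent uniform queries. Both lower bounds hold for tables with all entries in $(0,1)$.*

The upper bound in (a) is attained by the constant estimate $\frac12\log2$. Uniformly consistent estimation requires $N^{1-o(1)}$ queries. By comparison, polynomially many passive queries make the bounded pairwise excess risk vanish [1].

## 5. A Pairwise Teacher

The table behind Theorem 1 uses high-order parities. Sensitivity to clipping also occurs in the pairwise family of [1] once its radius restriction is removed.

**Theorem 4 (Clipping an Ising chain).** *For every $d\ge4$ and $0<\delta\le1/100$, there is a positive pairwise joint, with interactions only between coordinates at distance at most three, whose conditional table $p$ satisfies*

$$
I([p]_\delta)\ge\frac18-\frac{2\log(1/\delta)}d.
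$$

For $\delta=10^{-9}$ and $d=1000$, the bound exceeds $0.08$ nats per key. It holds against every student joint, including joints that are not pairwise. The proof starts a circulation of size $\delta$ at one end of the chain. Each block of three spins preserves its size, and triples it in a quarter of the contexts, until it reaches a constant.

## 6. Discussion and Scope

**Extreme conditionals and uniform evaluation.** The compatible teachers in our lower bounds have exponentially large logits. This is necessary when an exponentially small fraction of entries is to create constant incompatibility. Indeed, if a compatible table has logits in $[-L,L]$, its own joint has risk at most $(L+\log2)t/N$ after any $t$ changes. The clipped tables themselves look moderate, with logits below $21$ at $\delta=10^{-9}$. The results also rely on uniform evaluation, which weights contexts that the original joint makes very unlikely.

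**Relation to bounded projection.** The minimax theorem of [1] compares against a bounded class and is unaffected. Its case study uses a $10^{-9}$ floor but has only two targets, so our high-dimensional bounds do not apply to it. Our results show that, in high dimension, a reported value of $I$ can depend strongly on the probability floor.

**Remaining questions.** We do not know whether the $\log\log t$ term is necessary. For exponential budgets, Theorem 3 determines the query exponent for a known reference table, but gives no matching upper bound on $\mathfrak E_B$. Its lower bounds do not cover tables confined to a fixed interval such as $[1/4,3/4]$.

## Conclusion

The worst-case effect of wrong entries on irreducible incompatibility is logarithmic in their number. The same law governs clipping, rounding, and bounded-logit approximation. Without restrictions on the teacher, estimating the irreducible term requires linearly many bits per answer and exponentially many answers.

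## Appendix A. Proof of the logarithmic law

We use three standard facts.

- *Edge isoperimetry* [10]: a set of $a$ cube vertices spans at most $\frac12a\log_2a$ edges.
- *Hoeffding's inequality*: for independent uniform signs, $\Pr(\sum_ic_i\chi_i\ge a)\le\exp(-a^2/(2\sum_ic_i^2))$ for $a\ge0$.
- *Flow decomposition*: a nonnegative flow on an acyclic digraph is a nonnegative combination of directed paths whose total weight is the sum of the positive excesses.

Here the *excess* at a vertex is inflow minus outflow. A *circulation* is a real-valued flow with zero excess everywhere.

### A.1. Risk and circulations

Identify each key with the cube edge joining its two completions, and fix any orientation. For a function $f$ on the cube, let $\nabla f(z)$ be its value at the head of $z$ minus its value at the tail. Let $r_p(z)$ be the probability that $p$ gives to the tail. Put $\ell(u)=\log(1+e^{-u})$.

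The joint $q\propto e^f$ has $R(q;p)=\mathcal L(f;p)-H(p)$, where

$$
\mathcal L(f;p)=\frac1N\sum_z\big[\ell(\nabla f(z))+r_p(z)\nabla f(z)\big],
\qquad H(p)=\frac1N\sum_zh(p(z)).
$$

The cross-entropy $\mathcal L$ does not depend on the orientation. Put $J(p)=\inf_f\mathcal L(f;p)$, so that $I=J-H$ and $0\le J\le\log2$. As an infimum of affine functions, $J$ is concave.

**Lemma 5.**

*(a) If $\phi$ is a circulation with $0\le r_p+\phi\le1$, then $J(p)\ge N^{-1}\sum_zh(r_p(z)+\phi(z))$.*

*(b) If $r_p\le r_{p'}\le\eta$ entrywise, where $0<\eta\le1$, then $J(p')\ge(1-\eta)J(p)$.*

*(c) If two $[0,1]$-valued arrays have mean absolute difference at most $\eta\le1/2$, their mean binary entropies differ by at most $h(\eta)\le\eta\log(e/\eta)$.*

*Proof.* (a) Conservation gives $\sum_z\phi(z)\nabla f(z)=0$, so replacing $r_p$ by $r_p+\phi$ leaves $\mathcal L$ unchanged. Nonnegativity of KL gives $\ell(u)+au\ge h(a)$ for $a\in[0,1]$.

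(b) The array $(r_{p'}-(1-\eta)r_p)/\eta$ takes values in $[0,1]$. Hence $p'=(1-\eta)p+\eta p''$ for some table $p''$. Use concavity and $J(p'')\ge0$.

(c) Subadditivity and symmetry of $h$ give $|h(a)-h(b)|\le h(|a-b|)$. Apply Jensen's inequality. ∎

### A.2. Range compression: the upper bound

**Lemma 6 (Range compression).** *For every $f$ and integer $s\ge1$, there is a function $g$ with $\max g-\min g\le2^{d+2}/s$ such that, for every table $p$,*

$$
\mathcal L(g;p)\le\mathcal L(f;p)+\frac{\log s+1}{d}.
$$

*Proof.* List the vertices as $x^1,\dots,x^{2^d}$ in nondecreasing order of $f$, and orient every edge toward its later endpoint. For $k\ge0$, a *level-$k$ cut* is an integer $0<i<2^d$ divisible by $s2^k$. Define

$$
U=\bigcup_{k\ge0}\ \bigcup_{i\text{ a level-}k\text{ cut}}\{u\in\mathbb R:k\le|u-f(x^i)|\le k+1\}.
$$

The Lebesgue measure of $U$ is at most $\sum_k2\cdot2^d/(s2^k)=2^{d+2}/s$. Let $g(x)$ be the measure of $U\cap(-\infty,f(x)]$. This gives the range bound, and $0\le\nabla g\le\nabla f$. Consequently, the loss on each edge increases by at most $\ell(\nabla g)-\ell(\nabla f)\le\log2$.

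A level-$k$ cut $i$ is also a cut at every lower level, so $U$ contains the interval of radius $k+1$ around $f(x^i)$. Suppose an edge $x^a\to x^b$ crosses this cut, meaning $a\le i<b$. Then $\nabla g\ge\min\{\nabla f,k+1\}$ on that edge. Its loss therefore increases by at most $\ell(k+1)\le e^{-(k+1)}$.

Let $n_k$ count the edges that cross no level-$k$ cut. They lie within the parts of a partition into sets of size at most $s2^k$. Edge isoperimetry gives $n_k\le2^{d-1}(\log_2s+k)$. Set $c_0=\log2$ and $c_k=e^{-k}$ for $k\ge1$. The total increase is at most

$$
c_0n_0+\sum_{k\ge1}c_k(n_k-n_{k-1})
=\sum_{k\ge0}(c_k-c_{k+1})n_k
\le2^{d-1}\Big(\log s+\frac1{e-1}\Big).
$$

Divide by $N$. ∎

*Proof of the upper bound in Theorem 1.* Suppose $\sum_z|p(z)-p'(z)|\le t$, and take $s=\lceil8t\rceil\le9t$. For any $f$ and its compression $g$,

$$
J(p')\le\mathcal L(g;p)+\frac tN\cdot\frac{2^{d+2}}s
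\le\mathcal L(f;p)+\frac{\log(9t)+2}{d}.
$$

Taking the infimum and exchanging the tables gives $d|J(p)-J(p')|\le\log(9t)+2$. Since $t/N\le2/d^2$ and $d\ge4$, Lemma 5(c) gives

$$
d|H(p)-H(p')|\le\frac2d\log\frac{ed^2}{2}<1.6.
$$

Finally, $\log9+2+1.6<6$. ∎

### A.3. Matching lower bound

Put $\chi_j(x)=x_jx_{j+1}\cdots x_d$. The map $x\mapsto(\chi_1,\dots,\chi_d)$ is a bijection of the cube, and flipping $x_j$ negates exactly $\chi_1,\dots,\chi_j$. The *Klee–Minty orientation* directs each edge in coordinate $j$ toward the endpoint with $\chi_j=+1$. Let $p^{\rm KM}$ be the table that gives every head probability one.

Define the rank

$$
\rho(x)=\sum_j2^{j-1}\mathbf 1_{\{\chi_j(x)=+1\}}.
$$

Traversing an edge in coordinate $j$ complements the lowest $j$ binary digits of $\rho$, turning the $j$th from zero to one. Therefore:

- rank increases by at least one along every edge;
- consecutive ranks are adjacent;
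- ranks $i$ and $2^d-1-i$ are adjacent in coordinate $d$.

The first property shows that the orientation is acyclic. It also gives $\mathcal L(\beta\rho;p^{\rm KM})\le e^{-\beta}$ for $\beta>0$, so $I(p^{\rm KM})=0$.

**Lemma 7 (Almost conserved flow).** *There is a constant $C_0$ such that, for every $n\ge1$, the $n$-dimensional Klee–Minty orientation carries a flow $\phi$ with values in $[0,1]$, all excesses in $[-1,1]$, and*

$$
2^{-(n-1)}\sum_zh(\phi(z))\ge n\log2-C_0\log(2n).
$$

*Proof.* For bounded $n$, the zero flow suffices after enlarging $C_0$. Assume that $n$ is large, and put $k=\lceil64\log n\rceil$ and $m=n-k$. Probabilities refer to a uniform vertex, so $\chi_1,\dots,\chi_n$ are independent uniform signs.

**Step 1: A feedback rule defines a flow.** Let $\operatorname{clip}$ denote projection onto $[0,1]$. Starting with $D_0=0$, define

$$
\phi_j=\begin{cases}
\operatorname{clip}\Big(\dfrac12-\dfrac{\chi_jD_{j-1}}{n-j+1}\Big),&j\le m,\\[6pt]
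\operatorname{clip}(-\chi_jD_{j-1}),&j>m,
\end{cases}
\qquad D_j=D_{j-1}+\chi_j\phi_j.
$$

By induction, negating $\chi_1,\dots,\chi_j$ preserves $\phi_j$ and negates $D_j$. Thus $\phi_j$ agrees at the two endpoints of every edge in coordinate $j$, and these values define a flow. That edge enters a vertex exactly when $\chi_j=+1$. The excess is therefore $D_n$, and $|D_n|\le n$.

**Step 2: The first $m$ directions have nearly full entropy.** Without clipping, the recursion for $j\le m$ has the solution

$$
Y_j=\frac{n-j}{2}\sum_{i\le j}\frac{\chi_i}{n-i}.
$$

Its squared coefficients sum to at most $(n-j)/2$, because $\sum_{a\ge w}a^{-2}\le2/w$. Let $G$ be the event that $|Y_j|\le(n-j)/4$ for all $j\le m$. Hoeffding's inequality gives

$$
\Pr(G^c)\le2ne^{-k/16}\le2n^{-3}.
$$

On $G$, induction shows that no clipping occurs and $D_j=Y_j$ for all $j\le m$. Bounding KL by chi-square gives $h(1/2+\eta)\ge\log2-4\eta^2$. Hence

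$$
\sum_{j\le m}\mathbb Eh(\phi_j)
\ge m\log2-\sum_{j\le m}\frac{4\,\mathbb EY_{j-1}^2}{(n-j+1)^2}-n\Pr(G^c)
\ge m\log2-2\log n-1. \tag{1}
$$

The left side is at most $2^{-(n-1)}\sum_zh(\phi(z))$.

**Step 3: The last $k$ directions remove almost all excess.** For $j>m$, a sign $\chi_j$ opposite to $D_{j-1}$ moves it toward zero by $\min\{1,|D_{j-1}|\}$. Any other sign leaves it unchanged. On $G$ we have $|D_m|\le k/4$. Thus $D_n=0$ on $G$ unless $D_m\ne0$ and fewer than $k/4$ of the last $k$ signs oppose $D_m$. This exception has probability at most $e^{-k/8}$.

It follows that $\Pr(D_n\ne0)\le3n^{-3}$, and

$$
W:=\sum_x(D_n(x))_+\le3\cdot2^nn^{-2}.
$$

**Step 4: Trimming spreads the remaining excess.** Decompose the flow into directed paths of total weight $W$. Discard paths with fewer than $2n$ edges. From each remaining path, remove the first $a$ and last $a$ edges, where $a$ is uniform on $\{0,\dots,n-1\}$. Let $\phi'$ be the expected remaining flow. Then $0\le\phi'\le\phi$ and $\sum_z|\phi(z)-\phi'(z)|\le2nW$.

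The paths containing a given vertex have total weight at most $n$, since each uses one of its $n$ incident edges. On any such path, the vertex becomes the start with probability at most $1/n$, and likewise the end. Every excess of $\phi'$ therefore lies in $[-1,1]$.

The mean change per edge is at most $2nW/(n2^{n-1})\le12n^{-2}$. By Lemma 5(c), the normalized entropy falls by at most $n\,h(12n^{-2})\le1$. Together with (1) and $k=O(\log n)$, this proves the lemma for $\phi'$. ∎

For a key set $E$, let $p\oplus E$ be obtained by replacing $p(z)$ with $1-p(z)$ on $E$. Let $p^\star$ be the conditional table of the positive joint

$$
q^\star(x)\propto d^{\,3\rho(x)}.
$$

Its entries are within $d^{-3}$ of those of $p^{\rm KM}$. Apply Lemma 5(b,c) in the orientation given by the zero–one table $p^{\rm KM}\oplus E$. For every $E$, this yields

$$
I(p^\star\oplus E)\ge(1-d^{-3})I(p^{\rm KM}\oplus E)-h(d^{-3})
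\ge I(p^{\rm KM}\oplus E)-\frac1d. \tag{2}
$$

**Proposition 8 (Closing the chain).** *Let $1\le n\le d-2$ and $M=2^{d-n}$. There are disjoint sets $E_i$, for $0\le i<M/2-1$, each consisting of $2^n$ keys with target $X_d$, such that*

$$
d\,I(p^{\rm KM}\oplus E_i)\ge\Big(1-\frac{2i}M\Big)\big(n\log2-C_0\log(2n)\big).
$$

*Proof.* Write $x=(y,w)$, where $y$ contains the first $n$ coordinates. List the values of $w$ as $w_0,\dots,w_{M-1}$ by their $(d-n)$-dimensional Klee–Minty rank. Call the subcube $\{w=w_a\}$ *layer $a$*. For every $y$, there is a directed edge $(y,w_a)\to(y,w_{a+1})$.

The product of the coordinates of $w_a$ is $+1$ exactly when $a$ is odd. Thus odd layers carry the $n$-dimensional Klee–Minty orientation, and even layers carry its reverse.

Let $E_i$ be the matching between layers $i$ and $M-1-i$, which lies in coordinate $d$. These layers are not consecutive. After $E_i$ is reversed, layers $i,i+1,\dots,M-1-i$ form a directed cycle of even length.

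Place the flow values of Lemma 7 on each of these layers, along that layer's orientation. If $D(y)$ is the excess in Lemma 7, the resulting excess at $(y,w_a)$ is $e_a(y)=(-1)^{a+1}D(y)$. Send $(e_a(y))_+\le1$ units from $(y,w_a)$ to its neighbor in the next layer of the cycle. Since the signs alternate, the same vertex receives $(-e_a(y))_+$ units from the preceding layer. Its total excess is

$$
e_a(y)+(-e_a(y))_+-(e_a(y))_+=0.
$$

With zero flow elsewhere, this is a $[0,1]$-valued circulation along the orientation of $p^{\rm KM}\oplus E_i$. That table has zero entropy and zero tail probabilities. Apply Lemma 5(a), count only the edges inside the $M-2i$ layers, and use $N=dM2^{n-1}$. ∎

*Proof of the lower bound in Theorem 1.* For $t<2$, the claim is trivial when $C$ is large. Otherwise take $n=\lfloor\log_2t\rfloor\le d-2$. The table $p^\star\oplus E_0$ differs from the compatible table $p^\star$ in $2^n\le t$ entries. Proposition 8 and (2) give

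$$
d\,I(p^\star\oplus E_0)\ge n\log2-C_0\log(2n)-1\ge\log t-C\log\log(3t).\qquad∎
$$

## Appendix B. Precision and query consequences

We first restate both halves of Appendix A in terms of $\lambda_d$. For $0<\delta\le1$,

$$
\max_z|p(z)-p'(z)|\le\delta
\quad\Longrightarrow\quad
|I(p)-I(p')|\le\lambda_d(1/\delta)+O(\varepsilon_d). \tag{3}
$$

If $\delta\le2/d^2$, this is Theorem 1 with $t=\max\{1,\delta N\}$. Otherwise it follows from $0\le I\le\log2$.

**Lemma 9 (Disjoint sensitive sets).** *There is a constant $C_1$ with the following property. For every integer $K\ge1$, there are disjoint, possibly empty sets $E_0,\dots,E_{K-1}$ of keys with target $X_d$ such that*

$$
\min\{I(p^{\rm KM}\oplus E_i),\,I(p^\star\oplus E_i)\}\ge\lambda_d(K)-C_1\varepsilon_d
\quad\text{for all }i.
$$

*Proof.* If $K>2^{d-2}/d$, then $\lambda_d(K)\le\log(4d)/d$, and empty sets suffice. Otherwise let $M=2^{d-n}$ be the least power of two that is at least $dK$. Then $4\le M<2dK\le2^{d-1}$. Every $i<K$ satisfies $i<M/2-1$ and $2i/M\le2/d$. Also $n\log2\ge d\log2-\log(2dK)$. Apply Proposition 8 and (2). ∎

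Put $\bar p_K=K^{-1}\sum_i(p^{\rm KM}\oplus E_i)$. In the Klee–Minty orientation, its tail probabilities are at most $1/K$ and vanish outside coordinate $d$. Concavity gives

$$
J(\bar p_K)\ge\lambda_d(K)-C_1\varepsilon_d. \tag{4}
$$

*Proof of Theorem 2.* (a) For $\delta\le1/d$, the upper bound follows from (3) and $h(\delta)=O(\varepsilon_d)$. For $\delta>1/d$, use $I([p]_\delta)\le\log2-h(\delta)$ and $\lambda_d(1/\delta)\ge\log2-\varepsilon_d$.

For the lower bound, take the joint proportional to $\delta^{-\rho(x)}$. Its tail probabilities are all below $\delta$. Clipping therefore gives the table $p^\delta$ whose tail probabilities all equal $\delta$, and $H(p^\delta)=h(\delta)$. If $\delta\le1/d$, take $K=\lceil1/\delta\rceil$. Lemma 5(b) and (4) give

$$
J(p^\delta)\ge(1-\delta)J(\bar p_K)\ge\lambda_d(1/\delta)-O(\varepsilon_d).
$$

If $\delta>1/d$, then $p^\delta$ is a convex combination of $p^{1/d}$ and the constant table $1/2$, which has $J=\log2$. Hence $J(p^\delta)\ge J(p^{1/d})\ge\log2-O(\varepsilon_d)$.

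(b) Tables with the same rounding differ entrywise by at most $2^{-b}$. By (3), reporting the midpoint of their range of $I$ values gives the upper bound.

For the lower bound, take $\delta=2^{-b}/d$. The tables $p^{\rm KM}$ and $p^\delta$ have the same rounding. By the proof of (a), their incompatibilities differ by at least $\lambda_d(2^b)-O(\varepsilon_d)$. Every estimator has expected error at least half this difference on one of them.

(c) Apply Lemma 6 with $s=\lceil2^{d+2}/L\rceil$. The compressed function defines a joint in $\mathcal S_L$, and $\log s\le d\lambda_d(L)+\log5$. This proves the upper bound.

Conversely, take $K=\lceil L\rceil$. If $|\nabla f|\le L$ on every edge, then

$$
\mathcal L(f;p^{\rm KM})\ge\mathcal L(f;\bar p_K)-\frac{L}{Kd}\ge J(\bar p_K)-\frac1d.
$$

Since $H(p^{\rm KM})=I(p^{\rm KM})=0$, inequality (4) gives the lower bound. ∎

*Proof of Theorem 3.* Fix an algorithm with budget $B$, and apply Lemma 9 with $K=dB$. When run on $p^\star$, the algorithm touches at most $B$ of the disjoint sets. Some $E_i$ is therefore touched with probability at most $1/d$. With the same internal randomness, its runs on $p^\star$ and $p^\star\oplus E_i$ coincide with probability at least $1-1/d$.

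For estimation, its two expected errors sum to at least

$$
(1-1/d)\,I(p^\star\oplus E_i)\ge\lambda_d(B)-O(\varepsilon_d).
$$

Together with the constant estimator, this proves (a).

For testing, take $p_0=p^\star$ and suppose $B\le d^{-C_1-1}2^{(1-\alpha)d}$. Then $I(p^\star\oplus E_i)\ge\alpha\log2$, while the two acceptance probabilities differ by at most $1/d<1/3$. This proves the lower bound in (b).

Finally, suppose $I(p)\ge\alpha\log2$ and $p$ differs from the compatible table $p_0$ in $t\ge1$ entries. Either $t>2^d/d$, or Theorem 1 gives $t\ge e^{-6}2^{\alpha d}$. In both cases, $t\ge t_0:=e^{-6}2^{\alpha d}/d$. Query $\lceil2N/t_0\rceil$ uniform keys, and reject on any disagreement with $p_0$. This test never rejects $p_0$, and it accepts $p$ with probability at most $e^{-2}$. ∎

## Appendix C. The pairwise construction

*Proof of Theorem 4.* Put $m=\lfloor(d-1)/3\rfloor$. Name the first $3m+1$ coordinates, in order,

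$$
u_1,v_1,w_1,\ \dots,\ u_m,v_m,w_m,\ u_{m+1}.
$$

**Step 1: A pairwise joint with prescribed preferences.** Associate a form $F_j$ with each coordinate. It is $u_i$ for $v_i$, it is $v_i$ for $w_i$, and it is $u_i-v_i+w_i$ for $u_{i+1}$. It is the constant $1$ for $u_1$ and any leftover coordinates. Each $F_j$ takes odd integer values and depends only on earlier coordinates. Orient every edge in coordinate $j$ toward $x_j=\operatorname{sign}F_j$. Define

$$
f(x)=\log(1/\delta)\sum_{j=1}^d4^{d-j}x_jF_j(x).
$$

The joint proportional to $e^f$ is pairwise with range three.

Along an edge in coordinate $j$, the $j$th summand rises by at least $2\cdot4^{d-j}$. Earlier summands are unchanged, and later ones change in total by at most $2\sum_{i>j}4^{d-i}\le\frac23\,4^{d-j}$. Hence $\nabla f\ge\log(1/\delta)$. After clipping, every tail probability equals $\delta$.

**Step 2: A circulation on four spins.** Consider coordinates $(u,v,w,u')$. In the face $u'=+1$, place the following flows, with vertices written as $uvw$.

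| From | To | Amount | Coordinate |
|---|---|---|---|
| $+++$ | $-++$ | 1 | $u$ |
| $--+$ | $+-+$ | 1 | $u$ |
| $---$ | $+--$ | 1 | $u$ |
| $++-$ | $-+-$ | 1 | $u$ |
| $+--$ | $++-$ | 4 | $v$ |
| $--+$ | $---$ | 2 | $w$ |
| $+-+$ | $+--$ | 2 | $w$ |

Let $\xi(u,v,w)=3$ if $u=v\ne w$, and $\xi=1$ otherwise. Summing the rows shows that the net outflow at $(u,v,w)$ is $\xi\cdot\operatorname{sign}(u-v+w)$.

In the face $u'=-1$, use the same table with all three signs negated. The net outflow at $(u,v,w)$ in that face is $-\xi\cdot\operatorname{sign}(u-v+w)$. On each $u'$-edge, send $\xi$ units toward $u'=\operatorname{sign}(u-v+w)$.

The result is a circulation $\gamma$. It has magnitude one on each $u$-edge, and all its other flows follow the preferred directions. It carries $4$ on a quarter of the $v$-edges and $2$ on half of the $w$-edges.

**Step 3: Amplification along the chain.** Define

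$$
a_1=\delta,\qquad a_{i+1}=\min\{\xi(u_i,v_i,w_i)\,a_i,\ 1/8\}.
$$

The function $a_i$ depends only on coordinates before $u_i$. It is therefore constant on each subcube with free coordinates $(u_i,v_i,w_i,u_{i+1})$. Place $a_i\gamma$ on every such subcube and sum over $i\le m$. This gives a circulation $\phi$.

On $u_1$-edges, $\phi=\pm\delta$. On $u_{i+1}$-edges, $\phi=\xi a_i\pm a_{i+1}\in[0,1/2]$, where the second term is absent for $i=m$. On all remaining edges, $\phi\in[0,1/2]$ as well. Lemma 5(a) applies and gives

$$
I([p]_\delta)\ge\frac1N\sum_z\big[h(\delta+\phi(z))-h(\delta)\big].
$$

Outside coordinate $u_1$, every summand is nonnegative because $\delta+\phi\in[\delta,1-\delta]$. In coordinate $u_1$, every summand exceeds $-0.06$.

**Step 4: Counting saturated blocks.** On a subcube with $a_i=1/8$, the mean summands in coordinates $v_i$ and $w_i$ add up to

$$
\tfrac14\big[h(\tfrac12+\delta)-h(\delta)\big]+\tfrac12\big[h(\tfrac14+\delta)-h(\delta)\big]
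\ge\tfrac14(0.69-0.06)+\tfrac12(0.56-0.06)>0.4.
$$

At a uniform vertex, the events $\xi(u_i,v_i,w_i)=3$ are independent and have probability $1/4$. The amplitude reaches $1/8$ after $\kappa=\lceil\log_3(1/(8\delta))\rceil\le\log(1/\delta)$ of them. The expected waiting time for $\kappa$ successes is $4\kappa$, so $\sum_{i\le m}\Pr(a_i<1/8)\le4\log(1/\delta)$. Since $m\ge d/3-1$ and $\delta\le1/100$,

$$
d\,I([p]_\delta)\ge0.4\Big(\frac d3-1-4\log\frac1\delta\Big)-0.06
\ge\frac d8-2\log\frac1\delta.\qquad∎
$$
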